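# Power Spectrum Optimization of Multi-Carrier MIMO Ad Hoc Networks: An Inverse-Square Law for the Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for weighted sum rate maximization in multi-carrier MIMO (MC-MIMO) networks rely on the duality gap being small when the number $M$ of subcarriers is large. Liu and Hou argued that the gap vanishes as $M\to\infty$, and the Shapley–Folkman bounds known for spectrum management are of order $1/M$. We prove that, under one power budget per link and no spectral masks, the gap is $O(1/M^2)$. The only assumptions are that each direct channel has bounded mean gain and is bounded away from zero on a fixed fraction of the band, on average over the fading. The cross channels are arbitrary, and no continuity in frequency is needed. A fixed two-link network shows that the exponent cannot be improved.

We also determine when the quadratic decay sets in. Consider $K\ge3$ equally weighted links whose direct channels are well conditioned and have signal-to-noise ratio (SNR) of order $\rho$. For all large $\rho$ and all $M\ge2$, the worst-case gap is $\min\{1/M,\ \rho^{2(K-1)}/M^2\}$, up to factors independent of $M$ and $\rho$.

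# 1 Introduction

## 1.1 Motivation

In an MC-MIMO ad hoc network, $K$ links share $M$ subcarriers, and every link chooses a transmit covariance matrix on every subcarrier. Interference makes the maximum weighted sum rate (MWSR) problem non-convex. Pricing the power budgets splits it into $M$ independent subproblems, and the duality gap measures what this decomposition can lose.

Liu and Hou [7] showed that the gap is zero when the perturbation function is concave. They then argued that the MWSR problem approximately has this property for large $M$. As they remark, the conclusion is only asymptotic, and it comes with no rate. This paper finds the rate, and the number of subcarriers needed in the worst case before it applies.

## 1.2 Summary of Main Results

Throughout, interference is treated as noise and each link has a single power budget, with no spectral mask.

Our first group of results consists of upper bounds. We replace concavity of the perturbation function by a *logarithmic rescaling* condition, which can be checked one block at a time. Together with positive optimal prices, it gives an explicit second-order bound on the gap (Theorem 1). Every MC-MIMO network satisfies the condition (Theorem 2). If the direct channels are bounded in mean square and do not degenerate as $M$ grows, then the prices stay away from zero and the gap is $O(1/M^2)$ (Theorem 3). For twice continuously differentiable frequency responses, the discrete optimum also approaches the continuous one at this rate (Corollary 4).

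Our second group of results shows that the bounds are sharp. For a fixed two-link network and odd $M$, we compute the limit of $M^2$ times the gap, and it is positive (Proposition 5). The dependence of Theorem 1 on $K$ is also of the right order (Proposition 6). Finally, for $K\ge3$ equally weighted links with well-conditioned direct channels of large SNR $\rho$, the worst-case gap for $M\ge2$ is

$$\Theta\Big(\min\Big\{\frac1M,\ \frac{\rho^{2(K-1)}}{M^2}\Big\}\Big).$$

Theorem 7 proves this for any numbers of antennas. It also treats unequal weights, in a restricted range of $M$.

## 1.3 Related Work and Paper Organization

Yu and Lui [14] introduced the time-sharing argument for multi-carrier systems, to which the condition of [7] is closely related. Luo and Zhang [8] proved zero duality gap for the continuous single-antenna problem by Lyapunov's convexity theorem. They later bounded the gap of its discretization by $O(1/\sqrt M)$ [9]. Ribeiro and Giannakis [11] proved zero gap when the allocation adapts to a continuously distributed fading state.

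The Shapley–Folkman lemma [12] gives bounds of order $1/M$ for averaged separable problems, as shown by Aubin and Ekeland [1]. Bi and Tang [2] refined this approach and applied it to single-antenna spectrum management. Their estimate is again first order in $1/M$, and it is the closest earlier result that we know.

Faster rates are known in other settings. Wang [13] and Bonnans et al. [3] obtain inverse-square bounds when the blocks interact through a smooth cost instead of hard constraints. We use the same combination of the Shapley–Folkman lemma and independent rounding as [3]. Dey and Xu [4] obtain a gap that is $o(1/M)$ in our normalization, for smooth blocks with no constraints other than sparsity. Our blocks lie in semidefinite cones, often on the boundary, and their feasible powers are not bounded uniformly in $M$. The inequality behind Theorem 2 is a matrix form of the SCALE bound of Papandriopoulos and Evans [10], combined with the linear interference prices of [6].

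Section 2 gives the model. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes, and two longer proofs appear in the appendices.

# 2 Network Model and Problem Formulation

We write $\mathbf A^\dagger$, $|\mathbf A|$ and $\|\mathbf A\|$ for the conjugate transpose, determinant and Frobenius norm. Logarithms are natural. We often use the convex function

$$\varphi(s)=s-1-\log s\ \ge 0\qquad(s>0).$$

Each link has $n_t$ transmit antennas, $n_r$ receive antennas and a weight $w_k>0$. Put

$$d=\min\{n_t,n_r\},\qquad W=\sum_kw_k,\qquad r=\min\{K,M\}.$$

The channel from transmitter $j$ to receiver $k$ on subcarrier $m$ is a random matrix $\mathbf H_{kj}^{(m)}$ with finite second moments. It includes the path gain, and the noise has unit variance. The joint law is arbitrary, so deterministic channels are allowed. We assume that no link's direct channel is almost surely zero on all subcarriers.

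For covariances $\mathbf Q=(\mathbf Q_1,\dots,\mathbf Q_K)$, the weighted rate on subcarrier $m$ is

$$f_m(\mathbf Q)=\sum_kw_k\,\mathbb E\log\big|\mathbf I+\mathbf H_{kk}^{(m)}\mathbf Q_k\mathbf H_{kk}^{(m)\dagger}\mathbf R_k^{-1}\big|,\qquad \mathbf R_k=\mathbf I+\sum_{j\ne k}\mathbf H_{kj}^{(m)}\mathbf Q_j\mathbf H_{kj}^{(m)\dagger}.$$

The MWSR problem is

$$\begin{array}{ll}\text{Maximize}&\frac1M\sum_mf_m(\mathbf Q^{(m)})\\[2pt] \text{subject to}&\frac1M\sum_m\operatorname{Tr}\mathbf Q_k^{(m)}\le1,\quad \mathbf Q_k^{(m)}\succeq0,\quad\forall k,m.\end{array}\tag{1}$$

Here $\mathbf Q_k^{(m)}$ is a power spectral density, so a fixed physical network has gains that do not scale with $M$. Dividing the covariances by $M$ and multiplying the power gains by $M$ gives the normalization of [7, Eq. (5)]. In (1) the covariances do not depend on the fading realization. Remark 2 treats channel feedback.

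Dropping the interference gives

$$0\le f_m(\mathbf Q)\le d\sum_kw_k\Big[\mathbb E\log\big(1+\|\mathbf H_{kk}^{(m)}\|^2\big)+\log(1+\operatorname{Tr}\mathbf Q_k)\Big].\tag{2}$$

In particular, $f_m$ is continuous by dominated convergence, and it grows sublinearly.

# 3 Non-convex Optimization Problems with a Second-Order Duality Gap

Problem (1) has the general form

$$\begin{array}{ll}\text{Maximize}&\frac1M\sum_mf_m(\mathbf x_m)\\[2pt] \text{subject to}&\frac1M\sum_mg_k(x_{mk})\le1,\quad k=1,\dots,K.\end{array}\tag{3}$$

Here $\mathbf x_m=(x_{m1},\dots,x_{mK})$, and $x_{mk}$ ranges over a closed cone in a Euclidean space. Each $g_k$ is continuous, positively homogeneous of degree one, and positive away from the origin. Each $f_m$ is continuous, with $f_m(\mathbf x)=o(\|\mathbf x\|)$ at infinity.

For prices $\mathbf u\ge\mathbf 0$, the dual function is

$$\Theta(\mathbf u)=\sum_ku_k+\frac1M\sum_m\sup_{\mathbf x}\ell_m(\mathbf x),\qquad \ell_m(\mathbf x)=f_m(\mathbf x)-\sum_ku_kg_k(x_k).$$

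Let $P$ be the optimal value of (3), let $D=\inf_{\mathbf u\ge\mathbf 0}\Theta(\mathbf u)$, and let $\Delta=D-P\ge0$ be the duality gap. For $\mathbf s\in(0,\infty)^K$, write $\mathbf s\circ\mathbf x=(s_1x_1,\dots,s_Kx_K)$.

**Definition 1.** *Problem (3) satisfies the logarithmic rescaling condition with constants $b_1,\dots,b_K>0$ if, for every $m$ and $\mathbf x$, there are $\alpha_k\in[0,b_k]$ and $\beta_k\ge0$ such that*

$$f_m(\mathbf s\circ\mathbf x)\ge f_m(\mathbf x)+\sum_k\big[\alpha_k\log s_k-\beta_k(s_k-1)\big]\quad\text{for all }\mathbf s\in(0,\infty)^K.\tag{4}$$

**Theorem 1** (Second-Order Gap)**.** *Suppose that (3) satisfies the logarithmic rescaling condition and that $\Theta$ is minimized at a vector $\mathbf u$ with positive entries. Put $\tau_k=b_k/u_k$. Then*

$$\Delta\le\frac rM\sum_{k=1}^Kb_k\min\Big\{1,\ \frac{\tau_k^2}{2M}\Big\}.\tag{5}$$

*Proof.* The idea is to pick a maximizer of $\ell_m$ in every block, so that each budget is missed by a small amount, and then to rescale each link over all blocks to meet its budget. Since we start from maximizers, the loss is quadratic in the amount missed. Appendix A gives the full proof. □

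The first entry of the minimum has the usual Shapley–Folkman order. The second is the improvement. To use it for (1), we must verify (4) and bound the prices from below.

**Theorem 2.** *Problem (1) satisfies the logarithmic rescaling condition with $b_k=w_kd$.*

*Proof.* Fix a subcarrier, a channel realization and a link $k$. Put

$$\mathbf A_j=\mathbf R_k^{-1/2}\mathbf H_{kj}\mathbf Q_j\mathbf H_{kj}^\dagger\mathbf R_k^{-1/2},\qquad \mathbf Y=\mathbf I+\sum_{j\ne k}(s_j-1)\mathbf A_j.$$

After rescaling, the interference-plus-noise covariance is $\mathbf R_k^{1/2}\mathbf Y\mathbf R_k^{1/2}$, so $\mathbf Y$ is positive definite. Let $\mathbf Z=(\log s_k)\mathbf I-\log\mathbf Y$ and

$$\chi(t)=\log|\mathbf I+\mathbf A_ke^{t\mathbf Z}|.$$

The rate of link $k$ is $\chi(0)$ before rescaling and $\chi(1)$ after it.

Work in an orthonormal eigenbasis of $\mathbf Z$, with eigenvalues $z_i$. Expansion in principal minors gives

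$$e^{\chi(t)}=\sum_{J\subseteq\{1,\dots,n_r\}}\big|(\mathbf A_k)_{JJ}\big|\exp\Big(t\sum_{i\in J}z_i\Big).$$

The coefficients are nonnegative, so $\chi$ is convex. Moreover $\chi'(0)=\operatorname{Tr}(\boldsymbol\Omega\mathbf Z)$, where $\boldsymbol\Omega=(\mathbf I+\mathbf A_k)^{-1}\mathbf A_k\succeq0$. Since $\log\mathbf Y\preceq\mathbf Y-\mathbf I$, we obtain

$$\chi(1)\ge\chi(0)+(\operatorname{Tr}\boldsymbol\Omega)\log s_k-\sum_{j\ne k}(s_j-1)\operatorname{Tr}(\boldsymbol\Omega\mathbf A_j).$$

The matrix $\boldsymbol\Omega$ has rank at most $d$ and eigenvalues in $[0,1]$, and $0\preceq\mathbf A_j\preceq\mathbf I$ for $j\ne k$. All the traces therefore lie in $[0,d]$. Take expectations, multiply by $w_k$ and sum over $k$. This gives (4). □

From now on $b_k=w_kd$. The rate of link $k$ when it transmits alone and isotropically, with power $t$, is

$$\bar C_k(t)=\frac1M\sum_m\mathbb E\log\Big|\mathbf I+\frac t{n_t}\mathbf H_{kk}^{(m)}\mathbf H_{kk}^{(m)\dagger}\Big|.$$

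The next lemma says that no price can be very small. If it were, that link could raise the dual function above $D$ by transmitting alone.

**Lemma 1.** *Suppose that $\frac1M\sum_m\mathbb E\|\mathbf H_{kk}^{(m)}\|^2\le G$ for all $k$. Then the dual function of (1) attains its minimum, every minimizer has positive entries, and*

$$w_k\bar C_k(\tau_k)\le D+b_k,\qquad D\le Wd\log\big(e(1+G)\big).\tag{6}$$

*Proof.* Evaluate $\Theta$ at $u_k=b_k$. Then (2), Jensen's inequality and $\log(1+p)\le p$ give the bound on $D$.

The function $\Theta$ is lower semicontinuous, and $\Theta(\mathbf u)\ge\sum_ku_k$, so it attains its minimum. Letting only link $k$ transmit shows that

$$\Theta(\mathbf u)\ge w_k\bar C_k(t)-u_kt\qquad\text{for all }t\ge0.$$

Since $\bar C_k(t)\to\infty$, we have $\Theta(\mathbf u)=\infty$ whenever $u_k=0$. At a minimizer, take $t=\tau_k$. □

**Theorem 3** (Inverse-Square Law)**.** *Suppose that there are $G,\varepsilon>0$ such that, for every $k$,*

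$$\frac1M\sum_m\mathbb E\|\mathbf H_{kk}^{(m)}\|^2\le G,\qquad\frac1M\sum_m\Pr\big\{\|\mathbf H_{kk}^{(m)}\|^2\ge\varepsilon\big\}\ge\varepsilon.\tag{7}$$

*Then the duality gap of (1) satisfies $\Delta\le C/M^2$. The constant $C$ depends only on $G$, $\varepsilon$, the weights and the numbers of antennas. It does not depend on the cross channels.*

*Proof.* For $\mathbf A\succeq0$ we have $|\mathbf I+\mathbf A|\ge1+\operatorname{Tr}\mathbf A$. Hence (7) gives $\bar C_k(t)\ge\varepsilon\log(1+\varepsilon t/n_t)$. By (6),

$$\tau_k\le\bar\tau:=\frac{n_t}{\varepsilon}\exp\Big(\frac{d+(Wd/w_{\min})\log(e(1+G))}{\varepsilon}\Big).$$

Theorems 1 and 2 now give the claim with $C=KWd\bar\tau^2/2$. □

Condition (7) holds, with constants independent of $M$, for the Rayleigh model of [7] at fixed SNRs. For all large $M$, it also holds for uniform samples of any continuous frequency response in which no direct channel vanishes identically.

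**Remark 1.** At the optimal prices, every optimal solution of (1) satisfies

$$\sum_m\big[\max\ell_m-\ell_m(\mathbf Q^{(m)})\big]\le M\Delta.$$

Under (7), it therefore solves *every* per-subcarrier subproblem to within $C/M$. A first-order bound on $\Delta$ gives only $O(1)$ here.

**Remark 2.** Suppose that the covariances on a subcarrier may depend on a feedback index with $L$ equally likely values, known to all transmitters, and that the budgets are averaged over this index. Each pair of a subcarrier and an index value is then a block, with the conditional channel law. The averages in (7) do not change, so $\Delta\le C/(ML)^2$ with the same $C$. With perfect channel knowledge and continuously distributed fading, the gap is already known to be zero [11].

We next compare (1) with its continuous version. Let $\mathbf H_{kj}(\nu)$, $\nu\in[0,1]$, be deterministic responses. Let $P_\infty$ be the optimal value over measurable spectra, with the averages in (1) replaced by integrals.

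**Corollary 4.** *Suppose that all responses are twice continuously differentiable and that no direct response vanishes identically. Sample them at the points $(m-\frac12)/M$. Then both $P$ and $D$ equal $P_\infty+O(1/M^2)$.*

*Proof.* For large $M$, (7) holds with fixed constants, so $\tau_k\le\bar\tau$. Let $f(\mathbf Q,\nu)$ be the weighted rate at frequency $\nu$. On the compact set where $\operatorname{Tr}\mathbf Q_k\le2\bar\tau$ for all $k$, its first two derivatives in $\nu$ are bounded by some constant $A$.

The feasible allocation built in Appendix A lies in this set. Extending it to a step function keeps it feasible and changes its value by at most $A/(24M^2)$. Hence $P_\infty\ge D-O(1/M^2)$.

For the reverse inequality, use the optimal prices of the discrete problem, and let

$$h(\nu)=\max_{\mathbf Q}\Big[f(\mathbf Q,\nu)-\sum_ku_k\operatorname{Tr}\mathbf Q_k\Big].$$

By (A.1), the maximum is attained in the same compact set. Thus $h(\nu)+A\nu^2/2$ is convex and $2A$-Lipschitz. On a cell of width $1/M$, the midpoint rule underestimates the integral of a convex function by at most $1/(8M^2)$ times the increase of its slope. Summing over cells and using weak duality,

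$$P_\infty\le\sum_ku_k+\int_0^1h(\nu)\,d\nu\le D+\frac A{2M^2}.$$

Theorem 3 gives the statement for $P$. □

# 4 Tightness of the Bounds

## 4.1 Dependence on the Number of Subcarriers

**Proposition 5.** *Consider two single-antenna links with unit weights, with all four power gains equal to a fixed $\rho>0$ on every subcarrier. As $M\to\infty$ through odd integers,*

$$M^2\Delta\to\frac{2\rho^2}{(1+2\rho)^2}.$$

*Proof.* Let $p,q$ be the received powers of the two transmitters on a subcarrier. Each has budget $\rho$. Put $\sigma=1+2\rho$, and write $\langle\cdot\rangle$ for the average over subcarriers. The sum rate on a subcarrier is

$$\log(1+p+q)-\log\Big(1+\frac{pq}{1+p+q}\Big).$$

Pricing received power at $1/\sigma$ shows that $D\le\log\sigma$. Time sharing between $(2\rho,0)$ and $(0,2\rho)$ shows that equality holds. For any feasible allocation, $D$ minus its value equals

$$\Big\langle\log\Big(1+\frac{pq}{1+p+q}\Big)+\varphi\Big(\frac{1+p+q}{\sigma}\Big)\Big\rangle+\frac{2\rho-\langle p+q\rangle}{\sigma},\tag{8}$$

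and all three terms are nonnegative.

Give the links $(M+1)/2$ and $(M-1)/2$ exclusive subcarriers, with equal power on each. Since $\varphi(1+t)=t^2/2+O(t^3)$, expression (8) becomes $(2\rho^2/\sigma^2+o(1))/M^2$. This is the upper bound.

For an optimal allocation, (8) is therefore $O(M^{-2})$. Each subcarrier's term is then $O(1/M)$, so $p+q\to2\rho$ uniformly over subcarriers. Consequently the first term of (8) is at least a constant times $\langle\min\{p,q\}\rangle$. It follows that $\langle\min\{p,q\}\rangle$, $\rho-\langle p\rangle$ and $\rho-\langle q\rangle$ are all $O(M^{-2})$.

By symmetry, assume that $p\ge q$ on at least $(M+1)/2$ subcarriers. These subcarriers contribute $\rho+O(M^{-2})$ to $\langle p+q\rangle$, and so do the others. The mean of $p+q$ is thus at most $2\rho(1-1/M)+O(M^{-2})$ on the first group. It is at least $2\rho(1+1/M)-O(M^{-2})$ on the second. Jensen's inequality for $\varphi$ on each group gives the matching lower bound. □

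By [7, Theorem 1], the perturbation function of this network is not concave for any large odd $M$.

## 4.2 Dependence on the Number of Links

When the $\tau_k$ and $b_k$ are bounded, (5) is $O(K^2/M^2)$. This order is attained.

**Proposition 6.** *Let $K=2^n\ge2$, and let $M\ge K-1$ be odd. There is a single-antenna network with unit weights and unit direct gains that has optimal prices with $\tau_k\le4e$ for all $k$, and for which*

$$\Delta\ge\frac{K(K-1)}{40M^2}.$$

*Proof.* Index the links by $i\in\mathbb F_2^n$. Label each subcarrier by a nonzero $a\in\mathbb F_2^n$, using every such label an odd number of times. A subcarrier labeled $a$ splits the links into two sides according to $a\cdot i$. Links on opposite sides interfere with power gain $\eta$, and links on the same side do not interfere.

The convex function $\Theta$ is invariant under translations of the link indices. It therefore has a minimizer whose entries all equal some $u$. Ignoring interference gives $D\le K\log2$. If $u<1$, activating one side gives $D\ge\frac K2\varphi(u)$. In either case $1/u\le4e$. Time sharing between the sides gives $D\ge\frac K2\log3$.

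Let $\eta\to\infty$, and take a convergent subsequence of optimal allocations. If both sides of a subcarrier have positive power in the limit, all rates there tend to zero. So at most one side of each subcarrier contributes, and

$$\limsup_{\eta\to\infty}P\le\max\sum_i\gamma(t_i),\qquad\gamma(t)=t\log(1+1/t),\quad\gamma(0)=0.$$

The maximum is over choices of one side per subcarrier, and $t_i$ is the fraction of subcarriers on which the side of $i$ is chosen. For each choice there are odd integers $z_a$ with

$$t_i-\frac12=\frac1{2M}\sum_{a\ne0}z_a(-1)^{a\cdot i}.$$

Orthogonality gives $\sum_i(t_i-\frac12)=0$ and $\sum_i(t_i-\frac12)^2\ge K(K-1)/(4M^2)$. Also $\gamma''(t)=-1/(t(1+t)^2)\le-\frac14$ on $(0,1]$. Hence

$$\sum_i\gamma(t_i)\le\frac K2\log3-\frac{K(K-1)}{32M^2}.$$

A sufficiently large $\eta$ proves the claim. □

## 4.3 Dependence on the SNR

Fix $K$, the weights, the numbers of antennas and a constant $\kappa\ge1$. We say that a network *has direct SNR $\rho$* if, for every $k$,

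$$\frac1M\sum_m\mathbb E\|\mathbf H_{kk}^{(m)}\|^2\le\kappa\rho,\qquad\frac1{Md}\sum_m\sum_{i=1}^d\mathbb E\log\sigma_i^2\big(\mathbf H_{kk}^{(m)}\big)\ge\log\frac\rho\kappa,\tag{9}$$

where the $\sigma_i$ are the singular values. This is what we mean by well-conditioned direct channels. It includes i.i.d. Rayleigh fading of variance $\rho$, once $\kappa$ exceeds a constant depending on the numbers of antennas.

Let $\Gamma(M,\rho)$ be the supremum of $\Delta$ over these networks, with arbitrary cross channels. Put $V=W/w_{\min}-1$.

**Theorem 7** (Worst-Case Gap)**.**

*(a) There is a constant $C$ such that, for all $\rho\ge1$ and $M\ge1$,*

$$\Gamma(M,\rho)\le C\min\Big\{\frac1M,\ \frac{\rho^{2V}}{M^2}\Big\}.$$

*(b) Suppose that $V>1$. There are constants $c,\kappa_0,\rho_0>0$ such that, whenever $\kappa\ge\kappa_0$, $\rho\ge\rho_0$ and $M\ge\max\{2,\rho^{w_{\max}/w_{\min}-1}\}$,*

$$\Gamma(M,\rho)\ge c\min\Big\{\frac1M,\ \frac{\rho^{2V}}{M^2}\Big\}.$$

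*The constants depend only on the weights and the numbers of antennas, and $C$ depends also on $\kappa$. For $K\ge3$ equal weights, $V=K-1$ and (b) covers every $M\ge2$.*

*Proof.* By (9), $w_k\bar C_k(t)\ge b_k\log(\rho t/(\kappa n_t))$. Lemma 1 with $G=\kappa\rho$ gives

$$\tau_k\le\frac{e\kappa n_t}{\rho}\big(e(1+\kappa\rho)\big)^{W/w_k}=O(\rho^V).$$

Part (a) follows from (5).

For (b), we construct a network in which the lightest link has an optimal price as low as order $\rho^{-V}$. On one subcarrier, that link must choose between staying quiet and transmitting at very high power, while its budget calls for a power in between. Appendix B gives the construction. □

**Remark 3.** If $V>1$, the two regimes meet at $M\asymp\rho^{2V}$, which lies within the range covered by (b). Thus the large constant in Theorem 3 is unavoidable in the worst case. For a given network, (5) can be evaluated from the optimal prices, and it may be much smaller.

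# 5 Conclusion

For MC-MIMO networks with one power budget per link and direct channels satisfying (7), the duality gap is $O(1/M^2)$, and this rate is attained. For three or more equally weighted links at high SNR, we determined the worst-case gap up to constants as a joint function of $M$ and the SNR.

The second-order bound needs the freedom to raise powers, so it does not cover spectral masks. We have not determined the worst-case SNR dependence for two equally weighted links, or for unequal weights when $M<\rho^{w_{\max}/w_{\min}-1}$.

# A Proof of Theorem 1

**Rescaling a maximizer.** Let $\mathbf x$ maximize $\ell_m$. By (4),

$$0\ge\ell_m(\mathbf s\circ\mathbf x)-\ell_m(\mathbf x)\ge\sum_k\Big[\alpha_k\log s_k-\big(\beta_k+u_kg_k(x_k)\big)(s_k-1)\Big].$$

The right side vanishes at $\mathbf s=\mathbf 1$, so it is maximal there. Differentiating gives $\alpha_k=\beta_k+u_kg_k(x_k)$. Therefore

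$$g_k(x_k)\le\tau_k,\qquad\ell_m(\mathbf s\circ\mathbf x)\ge\ell_m(\mathbf x)-\sum_kb_k\varphi(s_k).\tag{A.1}$$

**Choosing maximizers.** For prices near $\mathbf u$, the supremum of $\ell_m$ is attained in a fixed compact set, because $f_m$ grows sublinearly. Let $\mathcal A_m\subset\mathbb R^K$ be the set of vectors $(g_k(x_k))_k$ as $\mathbf x$ ranges over the maximizers of $\ell_m$. The subdifferential formulas for sums and for maxima over compact sets [5, Chapter D] give

$$\partial\Theta(\mathbf u)=\mathbf 1-\frac1M\sum_m\operatorname{conv}\mathcal A_m.$$

Since $\mathbf u$ is an interior minimizer, $M\mathbf 1\in\sum_m\operatorname{conv}\mathcal A_m$.

The Shapley–Folkman lemma [12] states that a point of such a sum in $\mathbb R^K$ can be written as $\sum_m\mathbf a_m$, with every $\mathbf a_m\in\operatorname{conv}\mathcal A_m$ and with $\mathbf a_m\in\mathcal A_m$ for all but at most $K$ indices. Apply it to $M\mathbf 1$. We obtain independent, finitely supported random maximizers $\mathbf X_m$, at most $r$ of which are not deterministic, such that $p_{mk}=g_k(X_{mk})$ has mean $a_{mk}$.

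Put $T_k=\frac1M\sum_mp_{mk}$. Since $0\le p_{mk}\le\tau_k$,

$$\mathbb ET_k=1,\qquad\operatorname{Var}p_{mk}\le\frac{\tau_k^2}4,\qquad\operatorname{Var}T_k\le\frac{r\tau_k^2}{4M^2}.$$

In particular $\tau_k\ge1$, so $u_k\le b_k$.

**Restoring feasibility.** Choose factors $s_{mk}>0$ with $\frac1M\sum_ms_{mk}p_{mk}\le1$. Then $(\mathbf s_m\circ\mathbf X_m)_m$ is feasible. We have $D=\sum_ku_k+\frac1M\sum_m\ell_m(\mathbf X_m)$, so by (A.1) its value is at least $D-\sum_k\Lambda_k$, where

$$\Lambda_k=\frac{b_k}M\sum_m\varphi(s_{mk})+u_k\Big(1-\frac1M\sum_ms_{mk}p_{mk}\Big).$$

The loss $\Lambda_k$ involves only the factors of index $k$. Each $k$ may therefore use either of the following rules.

*Rule 1.* If $T_k\ge\frac12$, take $s_{mk}=1/T_k$ for all $m$. Then

$$\Lambda_k=b_k\varphi(1/T_k)\le b_k\frac{(T_k-1)^2}{T_k}\le2b_k(T_k-1)^2.$$

If $T_k<\frac12$, take $s_{mk}=1$ for all $m$. Then $\Lambda_k=u_k(1-T_k)\le2b_k(T_k-1)^2$. Hence

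$$\mathbb E\Lambda_k\le\frac{rb_k\tau_k^2}{2M^2}.$$

*Rule 2.* Take $s_{mk}=a_{mk}/p_{mk}$ when $p_{mk}>a_{mk}$, and $s_{mk}=1$ otherwise. If $a_{mk}=0$, then $p_{mk}=0$ almost surely, so the factors are positive. The budget is respected, and

$$\Lambda_k=\frac1M\sum_m\big[b_k\varphi(s_{mk})+u_k(a_{mk}-p_{mk})^+\big].$$

Only the random blocks with $a_{mk}>0$ contribute. For these,

$$\varphi(s_{mk})\le\log\frac1{s_{mk}}\le\frac{p_{mk}}{e\,a_{mk}},\qquad\mathbb E(a_{mk}-p_{mk})^+\le\frac12\sqrt{\operatorname{Var}p_{mk}}\le\frac{\tau_k}4.$$

Hence $\mathbb E\Lambda_k\le(\frac1e+\frac14)rb_k/M\le rb_k/M$.

For each $k$, use the rule with the smaller bound. Some outcome has total loss at most its expectation, which proves (5). Both rules have $s_{mk}\le2$, so the resulting allocation satisfies $g_k\le2\tau_k$ in every block. □

# B Proof of Theorem 7(b)

Scale and order the weights so that $w_1=w_{\min}=1$. Then $V=\sum_{j\ge2}w_j\ge w_{\max}$ and $V>1$. Constants below depend only on the weights and on $d$.

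We first build a network with general budgets $y_k$, so that the term $\sum_ku_k$ in $\Theta$ becomes $\sum_ku_ky_k$. Set

$$\tau=\min\{\tau_0M,\ c_0\rho^V\},\qquad u_1=1/\tau,\qquad u_j=w_j\quad(j\ge2).$$

The constants $\tau_0\ge8$ and $c_0\le e^{-1}(2e)^{-V}$ are chosen in Step 2. We then take $\rho_0$ large enough that $c_0\rho^V\ge\max\{\tau_0,4\rho,3\rho^{w_{\max}-1}\}$ for $\rho\ge\rho_0$. With the assumption on $M$, this gives

$$\tau\ge\tau_0,\qquad\tau>e\rho^{w_{\max}-1},\qquad\max\{\tau,4\rho\}\le c_0\rho^V.\tag{B.1}$$

We repeatedly use the identity

$$\max_{p\ge0}\big[\log(1+ap)-vp\big]=\varphi\big(\min\{1,v/a\}\big),$$

where the maximum is attained at $p=(1/v-1/a)^+$.

**Step 1: the network.** Each subcarrier consists of $d$ parallel scalar streams. Every direct power gain is $\rho$, and link 1 receives no interference. There are three kinds of stream.

- On an *ordinary* stream, transmitter 1 reaches every other receiver with power gain $1$, and there is no other interference.
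- On a *free* stream there is no interference.
- On the *switching* stream, transmitter 1 reaches every other receiver with power gain $\eta$. Any two distinct links of index at least 2 interfere with power gain $\zeta$.

Subcarriers $1,\dots,M-1$ have $d$ ordinary streams each. Subcarrier $M$ has the switching stream and $d-1$ free streams. The channel matrices are diagonal, padded with zeros, and their entries are the square roots of these gains.

Diagonal covariances suffice, in both the primal problem and the Lagrangian. Indeed, only the leading $d\times d$ blocks matter. On each of the first $M-1$ subcarriers, a common unitary conjugation diagonalizes $\mathbf Q_1$ without changing rates or traces. After that, every $\mathbf R_k$ on every subcarrier is diagonal, and it does not depend on the off-diagonal entries of the covariances. By Hadamard's inequality, deleting those entries lowers no rate.

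For a stream, let $\Psi(v)$ be the maximum of its Lagrangian when link 1 pays price $v$ and each link $j\ge2$ pays $w_j$. The subscripts $o$, $f$ and $s$ indicate the kind of stream.

**Step 2: ordinary streams.** Give link 1 power $x$ and optimize the other powers. This yields $\Psi_o(v)=\max_{x\ge0}[F(x)-vx]$, where

$$F(x)=\log(1+\rho x)+V\varphi\big(\min\{1,(1+x)/\rho\}\big).$$

On $[0,\rho-1]$ we have $F=(V+1)\log\rho-V+F_\rho$, with

$$F_\rho(x)=\log(x+1/\rho)-V\log(1+x)+V(1+x)/\rho.$$

The limit $F_\infty(x)=\log x-V\log(1+x)$ has the unique maximizer $\bar x=1/(V-1)$, and $F_\infty''(\bar x)=-(V-1)^3/V<0$. Put $\mu=F_\infty(\bar x)$. Choose a compact interval $\mathcal J\subset(0,\infty)$ with $\bar x$ in its interior, and a constant $A>0$, such that $F_\infty''\le-1/A$ on $\mathcal J$.

On $[0,\rho-1]$,

$$F_\rho(x)-vx\le\log(x+1/\rho)-V\log(1+x)+V.$$

Because $V>1$, for large $\rho$ the right side is below $\mu-1$ outside a fixed compact subset of $(0,\infty)$ containing $\mathcal J$. On that subset, $F_\rho(x)-vx$ converges to $F_\infty$ in $C^2$ as $\rho\to\infty$ and $v\to0$.

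We can therefore fix $\tau_0\ge8$ so that the following holds for large $\rho$ and all $0<v\le2/\tau_0$. The maximum of $F_\rho(x)-vx$ over $[0,\rho-1]$ exceeds $\mu-1$ and is attained in the interior of $\mathcal J$. Moreover $F''\le-1/(2A)$ on $\mathcal J$.

For $x\ge\rho-1$ and $1/(2\tau)\le v\le2/\tau_0$,

$$F(x)-vx\le\log(\rho/v)\le(V+1)\log\rho+\log(2c_0).$$

Choose $c_0$ small enough that also $\log(2c_0)\le\mu-V-1$. For all $v$ in this range, the global maximum is then attained in the interior of $\mathcal J$.

Let $x_0$ be the maximizer at $v=u_1$. The other links then use power $1-(1+x_0)/\rho$, which is at least $\frac12$ for large $\rho$. On $\mathcal J$ we have $F(x)-u_1x\le\Psi_o(u_1)-(x-x_0)^2/(4A)$. Hence

$$\Psi_o(u_1+\lambda)\le\Psi_o(u_1)-\lambda x_0+A\lambda^2\qquad\text{for }|\lambda|\le1/(2\tau).\tag{B.2}$$

**Step 3: free streams.** Here $\Psi_f(v)=\varphi(v/\rho)+V\varphi(1/\rho)$ for $v\le\rho$, so $\Psi_f''(v)=1/v^2$. At $v=u_1$, link 1 uses power $z_1=\tau-1/\rho$. Taylor's theorem gives

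$$\Psi_f(u_1+\lambda)\le\Psi_f(u_1)-\lambda z_1+2\tau^2\lambda^2\qquad\text{for }|\lambda|\le1/(2\tau).\tag{B.3}$$

**Step 4: the switching stream.** Let $z$ be the power of link 1. At prices $\mathbf u$, the Lagrangian is

$$\log(1+\rho z)-\frac z\tau+\sum_{j\ge2}w_j\Big[\log\Big(1+\frac{\rho p_j}{1+\eta z+\zeta\sum_{i\ge2,\,i\ne j}p_i}\Big)-p_j\Big].$$

Put $E=\varphi(1/(\rho\tau))$, so that $\log(\rho\tau)-1\le E\le\log(\rho\tau)$. Then

$$\log(1+\rho z)-\frac z\tau=E-\varphi\Big(\frac{1+\rho z}{\rho\tau}\Big).\tag{B.4}$$

We take $\eta\ge\eta_0=\max\{1,4\rho/\tau\}$. When $z\ge\tau/4$, every bracket is then nonpositive. So the maximum over $z\ge\tau/4$ is $E$, attained at $z=z_1$ with all $p_j=0$. By (B.4) and $\rho\tau\ge8$, the Lagrangian is at most $E-\varphi(7/8)$ whenever $\tau/4\le z\le3\tau/4$.

Let $E'(\eta,\zeta)$ be the maximum over $z\le\tau/4$. Lowering any $p_j>1$ to $1$ increases the Lagrangian. The maximum can thus be taken over a fixed compact set, and $E'$ is continuous. Taking $z=1/\eta_0\le\tau/4$ and all $p_j=1$ gives

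$$E'(\eta_0,0)\ge\log\frac\rho{\eta_0}-1+V\log\frac\rho{2e}\ge\log(\rho\tau)\ge E.$$

The middle inequality uses $\tau\eta_0=\max\{\tau,4\rho\}\le e^{-1}(\rho/(2e))^V$.

Now let $\eta,\zeta\to\infty$, and consider a limit point of the maximizers that define $E'$. There are three cases.

- If $z>0$, the rates of all other links tend to zero. By (B.4) and $z\le\tau/4$, the limiting value is below $E$.
- If $z=0$ and at least two of the $p_j$ are positive, all rates tend to zero.
- If $z=0$ and at most one $p_j$ is positive, the limiting value is at most $w_{\max}\varphi(1/\rho)\le w_{\max}\log\rho$. By (B.1), this is below $E$.

Thus $E'<E$ for large $\eta$ and $\zeta$. By the intermediate value theorem along $(\eta,\zeta)=(\eta_0+t,t)$, we can fix gains with $E'=E$.

Then $\Psi_s(u_1)=E$. There is one maximizer with $z\le\tau/4$ and another with $z=z_1>\tau/2$. Mix these two so that the mean of $z$ is $\tau/2$.

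**Step 5: the budgets and the gap.** Use the maximizers above on the ordinary and free streams, and the mixture on the switching stream. Define $My_k$ as the resulting expected total power of link $k$. In particular,

$$My_1=d(M-1)x_0+(d-1)z_1+\tau/2.$$

Since $M\ge2$ and $\tau\le\tau_0M$, every $y_k$ lies between two positive constants. The mixed allocation meets the budgets in expectation, so its expected value is at most $\Theta(\mathbf u')$ for every $\mathbf u'\ge\mathbf 0$. It consists of maximizers at $\mathbf u$, so this value equals $\Theta(\mathbf u)$. Hence $D=\Theta(\mathbf u)$.

Take an optimal diagonal allocation. Let $z$ be the power of link 1 on the switching stream, and let $E-\delta$ be the Lagrangian of that stream at prices $\mathbf u$, so that $\delta\ge0$. For $|\lambda|\le1/(2\tau)$, change the price of link 1 to $u_1+\lambda$. Feasibility gives

$$MP\le M\sum_ku_ky_k+\lambda My_1+d(M-1)\Psi_o(u_1+\lambda)+(d-1)\Psi_f(u_1+\lambda)+E-\delta-\lambda z.$$

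Substitute (B.2), (B.3) and the formula for $My_1$. With $B=AdM+2d\tau^2$, we obtain

$$M\Delta\ge\delta+\lambda\Big(z-\frac\tau2\Big)-B\lambda^2.$$

If $|z-\tau/2|\le\tau/4$, then $\delta\ge\varphi(7/8)$ by Step 4, and we take $\lambda=0$. Otherwise, take $\lambda$ with the sign of $z-\tau/2$ and with $|\lambda|=\tau/(8B)\le1/(16\tau)$. This gives $M\Delta\ge\tau^2/(64B)$. In both cases, for a constant $c'>0$,

$$\Delta\ge c'\min\Big\{\frac1M,\ \frac{\tau^2}{M^2}\Big\}.$$

If $\tau=\tau_0M$, the minimum equals $1/M$. If $\tau=c_0\rho^V$, it is at least $c_0^2\min\{1/M,\rho^{2V}/M^2\}$.

Finally, replace each $\mathbf H_{kj}^{(m)}$ by $\sqrt{y_j}\,\mathbf H_{kj}^{(m)}$. This makes all budgets equal to one and changes neither $P$ nor $D$. The squared singular values of the direct channels become $\rho y_k$, so (9) holds for every $\kappa$ above a constant $\kappa_0$. □
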